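\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\im}{\mathrm{i}}

\title{A Product Identity for Inference after Replicable Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm that pools data across the participants of a trial makes their trajectories dependent. Zhang, Closser, Trella and Murphy showed that least squares estimators are nevertheless consistent and asymptotically normal, uniformly over a class of populations, when the algorithm is replicable and suitably regular. We give a short, self-contained proof. The main observation is that the expectation of a product of importance-weighted terms, one per individual, factors exactly, as if the individuals were independent. Normality then follows from a classical computation with characteristic functions, and no martingale limit theorem is needed. Our consistency theorem dispenses with the original exploration and rate conditions. The normality statement needs two repairs, which we justify by examples: a sign in the limiting variance must be reversed, and a uniformity in the differentiability assumption, which the original proof uses, must be made explicit.
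\end{abstract}

\section{Introduction}

In many digital health trials, $n$ individuals are each treated at $T$ decision times by an algorithm that learns from all of them. One person's outcomes then influence another person's treatments, so limit theorems for independent samples do not apply. Zhang, Closser, Trella and Murphy \cite{ZCTM} showed that even a sample mean can be inconsistent in such a trial. They call an algorithm \emph{replicable} if two independent large trials learn nearly the same policies. Their main result is that, after a replicable algorithm, least squares estimators are consistent \cite[Theorem 5.1]{ZCTM} and, under smoothness conditions, asymptotically normal \cite[Theorem 5.2]{ZCTM}.

In this work we derive both conclusions from one construction. Choose a set $S$ of individuals and treat them with the algorithm's limiting policies, leaving everyone else to the algorithm. The members of $S$ now have independent trajectories. If the algorithm explores, the likelihood ratio of this trial to the real one is $\prod_{i\in S}W_i$, where $W_i$ is the usual importance weight of the trajectory $H_i$. Hence, in the real trial,
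\begin{equation}\label{eq:product}
\E\Big[\prod_{i\in S}W_i\,g(H_i)\Big]=(\E^*g)^{|S|}\qquad\text{for every }S\subseteq[1:n],
\end{equation}
where $\E^*$ is expectation under the limiting policies. Switching two individuals gives a law of large numbers. For normality, take $\E^*g=0$ and sum \eqref{eq:product} over all $S$ to get
\[
\E\prod_{j=1}^n\Big(1+\frac{\im\,W_j\,g(H_j)}{\sqrt n}\Big)=1 .
\]
Expanding the logarithm of this product to second order yields the Gaussian characteristic function.

The complete proofs are in Appendix \ref{app:main}. Apart from elementary inequalities and convergence theorems, they use only L\'evy's continuity theorem. Our normality statement differs from the printed one in a sign and in the wording of the differentiability assumption. Section \ref{sec:examples} shows that the statement is false if either change is omitted.

\subsection{Relationship to existing literature}

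The closest work, and the only earlier proof we know, is \cite{ZCTM} together with Zhang, Janson and Murphy \cite{ZJM}. In \cite{ZCTM}, a weighted law of large numbers is proved by a martingale decomposition, and the weights are then removed using rate conditions. Normality is reduced to the weighted martingale central limit theorem \cite[Theorem D.4]{ZJM}, which assumes Lipschitz policies with $\sqrt n$-consistent parameters. We replace both of these limit theorems. The weights $W_i$, the adaptive sandwich variance, and the plan of splitting the score into a weighted sum and a Taylor term are due to \cite{ZJM,ZCTM}. So is the use of Jensen's inequality at the start of Lemma \ref{lem:lln}. We reprove everything that we use.

A second approach approximates the adaptive experiment by one with independent units. Li and Owen \cite{LO} do this for batched experiments. Kluger and Bates \cite{KB} do it for multiwave sampling, and they also observe that their weights are pairwise uncorrelated. Neither paper concerns the present model. That approach requires an approximation error to be controlled at the scale of the central limit theorem. Because \eqref{eq:product} is exact for sets of every size, we have no such step.

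Finally, the passage from factorization to limit theorems is classical. Random variables whose products over distinct indices have mean zero form a \emph{multiplicative system} in the sense of Alexits; see \cite{F}. The use of $\prod_j(1+\im Z_j)$ to prove a central limit theorem goes back to Salem and Zygmund \cite{SZ}, and we follow the form given by McLeish \cite{M}. Deducing a law of large numbers from the near independence of pairs is standard in propagation of chaos \cite{S}. Our contribution is to notice that the weighted individuals of a pooled trial form a multiplicative system, and to base the proof on that fact.

\section{Problem Setting}

\subsection{Observed data and bandit algorithm}

We use the model of \cite{ZCTM}. The horizon $T$ is fixed and the action set $\cA$ is finite. Individual $i$ has potential outcomes $O_i$, which specify a context $X_{i,t}(a_{1:t-1})$ and an outcome $Y_{i,t}(a_{1:t})$ for every time $t$ and action sequence $a_{1:T}\in\cA^T$. The $O_i$ are i.i.d.\ with law $P$, an unknown member of a class $\cP$. The realized actions select the observed trajectory $H_i=(X_{i,t},A_{i,t},Y_{i,t})_{t=1}^T$.

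At time $t$, the algorithm maps the earlier observations of all $n$ individuals to a policy $\hat\pi_t(x,a)$, which is a probability distribution on $\cA$ for each context $x$. It may also use an independent random seed. The first policy $\hat\pi_1=\pi_1$ is fixed. Given $O_{1:n}$, the seed and all earlier actions, the actions $A_{1,t},\dots,A_{n,t}$ are independent, and $A_{i,t}$ has distribution $\hat\pi_t(X_{i,t},\cdot)$. We write $\PP$ and $\E$ for probability and expectation in this trial, suppressing $n$ and $P$.

\subsection{Post-trial analyses}

Let $\cY_{i,t}$ be a known real function of $Y_{i,t}$. Let $\phi_{i,t}$ be a bounded feature vector computed from $X_{i,t}$, $A_{i,t}$ and individual $i$'s earlier observations. The least squares score, normalized as in \cite[Appendix B.4]{ZCTM}, is
\[
\dot\ell_\theta(H_i)=-\sum_{t=1}^T\phi_{i,t}\big(\cY_{i,t}-\phi_{i,t}^\top\theta\big).
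\]
The linear model need not be correct. The estimand $\theta^*=\theta^*(P)$ and the estimator $\hat\theta$ are defined by
\begin{equation}\label{eq:theta}
\lim_{n\to\infty}\E\,\dot\ell_{\theta^*}(H_i)=0
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^n\dot\ell_{\hat\theta}(H_i)=0 .
\end{equation}
Throughout, $o_P(1)$ and $O_P(1)$ are meant \emph{uniformly over $P\in\cP$}. Uniform convergence in distribution means that the bounded Lipschitz distance between the two laws tends to zero uniformly over $\cP$.

\section{Replicable Bandits}

We recall two notions from \cite{ZCTM}, with decision times indexed as in the proofs there. The norm $\|\cdot\|_\infty$ is the supremum over contexts and actions.

\begin{definition}[Replicable bandit algorithm]
Let $\tilde\pi_t$ be the policy learned at time $t$ in an independent copy of the trial. The algorithm is replicable if $\|\hat\pi_t-\tilde\pi_t\|_\infty=o_P(1)$ for each $t\in[2:T]$.
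\end{definition}

\begin{definition}[Constant exploration rate]
The algorithm has a constant exploration rate if there is a constant $\pi_{\min}>0$ such that, for every $n$ and $P$, almost surely $\hat\pi_t(x,a)\ge\pi_{\min}$ for all $t,x,a$.
\end{definition}

In \cite{ZCTM} the lower bound is placed on the product of the $T$ probabilities, which implies it for each factor.

\section{Statistical Analyses after Replicable Bandits}\label{sec:results}

\subsection{Consistency}

The first assumption says that the average policy has a limit.

\begin{assumption}[Population-deployed policies]\label{a:limit}
For each $t\in[2:T]$ there is a nonrandom policy $\pi_t^*$, which may depend on $P$, with $\sup_P\|\E\hat\pi_t-\pi_t^*\|_\infty\to0$.
\end{assumption}

Set $\pi_1^*=\pi_1$. We write $\E^*$ for expectation over the trajectory $H=(X_t,A_t,Y_t)_{t=1}^T$ of one individual treated with $\pi_1^*,\dots,\pi_T^*$. The next two assumptions are the usual ones for least squares.

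\begin{assumption}[Invertibility]\label{a:inv}
There is $\lambda>0$ such that $\E\sum_t\phi_{i,t}\phi_{i,t}^\top\succeq\lambda I$ for all $P$ and all large $n$.
\end{assumption}

\begin{assumption}[Moments]\label{a:mom}
$\sup_P\E\big(\max_{a_{1:T}}\sum_t|\cY_{i,t}(a_{1:t})|\big)^4<\infty$.
\end{assumption}

\begin{theorem}[Consistency]\label{thm:cons}
Let the algorithm be replicable and let Assumptions \ref{a:limit}--\ref{a:mom} hold. Then \eqref{eq:theta} defines a unique $\theta^*$ for each $P$, and $\hat\theta-\theta^*=o_P(1)$.
\end{theorem}

This contains Proposition 1 and Theorem 5.1 of \cite{ZCTM}. The latter also requires an exploration rate $\pi_{\min}^{(n)}$ with $n\pi_{\min}^{(n)}\to\infty$, and requires replicability and Assumption \ref{a:limit} to hold after multiplication by $1/\pi_{\min}^{(n)}\ge1$. The proof is in Appendix \ref{app:cons}.

\subsection{Asymptotic normality}

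Now suppose that $\hat\pi_t=\pi(\cdot\,;\hat\beta_{t-1})$ for $t\ge2$, where $\hat\beta_{t-1}$ is a finite-dimensional statistic of the data before time $t$. Stack these statistics as $\hat\beta=(\hat\beta_1,\dots,\hat\beta_{T-1})$, and let $\beta^*=\beta^*(P)$ be the limit specified in Assumption \ref{a:lin} below. Define
\[
\hat\pi_{i,t}=\hat\pi_t(X_{i,t},A_{i,t}),\qquad
\pi^*_{i,t}=\pi^*_t(X_{i,t},A_{i,t}),\qquad
W_i=\prod_{t=2}^T\frac{\pi^*_{i,t}}{\hat\pi_{i,t}} .
\]
We need the policies to be smooth in their parameters, and the parameters to be asymptotically linear.

\begin{assumption}[Differentiable policies]\label{a:diff}
Each map $\beta\mapsto\pi(x,a;\beta)$ is differentiable, with gradient $\dot\pi(x,a;\beta)$. For $t\in[2:T]$, put $\dot\pi_t(H)=\dot\pi(X_t,A_t;\beta^*_{t-1})$ and
\[
r_{t,\eta}(H)=\sup_{0<\|h\|\le\eta}
\frac{|\pi(X_t,A_t;\beta^*_{t-1}+h)-\pi(X_t,A_t;\beta^*_{t-1})-\dot\pi_t(H)^\top h|}{\|h\|}.
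\]
The differentiability is uniform in the sense that
\begin{equation}\label{eq:unif}
\lim_{\eta\downarrow0}\ \sup_P\ \E^*r_{t,\eta}^2=0 .
\end{equation}
\end{assumption}

\begin{assumption}[Asymptotic linearity]\label{a:lin}
There are a vector $\beta^*$ and a function $\psi$ of one trajectory, both of which may depend on $P$, such that $\sup_P\E^*\|\psi\|^4<\infty$ and
\[
\sqrt n(\hat\beta-\beta^*)=\frac1{\sqrt n}\sum_{i=1}^nW_i\,\psi(H_i)+o_P(1)=O_P(1).
\]
\end{assumption}

The limiting variance is built from $\ddot L=\E^*\sum_t\phi_t\phi_t^\top$, $Q=(Q_2,\dots,Q_T)$ and $\Sigma$, where
\begin{equation}\label{eq:var}
Q_t=\E^*\bigg[\frac{\dot\ell_{\theta^*}(H)\,\dot\pi_t(H)^\top}{\pi_t^*(X_t,A_t)}\bigg],
\qquad
\Sigma=\E^*\big[(\dot\ell_{\theta^*}+Q\psi)(\dot\ell_{\theta^*}+Q\psi)^\top\big].
\end{equation}

\begin{theorem}[Asymptotic normality]\label{thm:norm}
Let the algorithm be replicable with a constant exploration rate, and let Assumptions \ref{a:limit}--\ref{a:lin} hold. Then, uniformly over $P\in\cP$,
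\[
\sqrt n(\hat\theta-\theta^*)\xrightarrow{\ D\ }\mathcal N\big(0,\ddot L^{-1}\Sigma\ddot L^{-1}\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:norm}. This is Theorem 5.2 of \cite{ZCTM} with two repairs.
\begin{itemize}
\item \textbf{The sign.} The formula for $\Sigma$ in \cite[Appendix B.4]{ZCTM} has $\dot\ell_{\theta^*}-Q\psi$, with the same $Q$ and $\psi$.
\item \textbf{Uniform differentiability.} Assumption 4 of \cite{ZCTM} is worded pointwise: in place of \eqref{eq:unif}, it asks that $\|\dot\pi(\cdot\,;\beta)\|_\infty<\infty$ for each $\beta$. The proof there treats the Taylor remainder as uniformly small over individuals and over $P$. Condition \eqref{eq:unif} holds under that reading, that is, whenever the difference quotients at $\beta^*_{t-1}(P)$ converge uniformly in $(x,a,P)$. For a single $P$, it also follows by dominated convergence from a local Lipschitz condition with a square-integrable constant, as assumed in \cite{ZJM}.
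\end{itemize}
We use \eqref{eq:unif} only to obtain the two bounds in display \eqref{eq:rem}, and the theorem remains true with \eqref{eq:rem} in its place. Steps (b), (c) and (e) of the Taylor expansion in \cite[Appendix B.4]{ZCTM} use stronger forms of both bounds. Thus we assume nothing beyond what the original proof uses.

\section{Two Examples Concerning the Normality Statement}\label{sec:examples}

One environment shows that both repairs are needed. Take $T=2$, $\cA=\{0,1\}$, $\pi_1\equiv1/2$ and $\phi_{i,t}=1$. Let $\cY_{i,1}=\xi_i$ be a uniform random sign and let $\cY_{i,2}=A_{i,2}$. Let $X_{i,1}=1$, and let $X_{i,2}$ be independent of $\xi_i$ with distribution function $x^{1/4}$ on $(0,1]$. The class $\cP$ consists of this one population. The algorithm uses
\[
\hat\beta=\frac1n\sum_{i=1}^n\xi_i,\qquad \pi(x,1;\beta)=\frac12+\kappa(x,\beta).
\]

\begin{prop}[Both repairs are needed]\label{prop:ex}
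Each of the following choices satisfies the hypotheses of \cite[Theorem 5.2]{ZCTM}, with differentiability read pointwise.
\begin{enumerate}
\item[(a)] Let $\kappa(x,\beta)=\frac14\tanh\beta$. Then $\sqrt n(\hat\theta-\theta^*)$ converges in distribution to $\mathcal N(0,29/64)$. Formula \eqref{eq:var} gives variance $29/64$, and the opposite sign gives $13/64$.
\item[(b)] Let $\kappa(x,\beta)=\frac14x^{1/4}b(\beta/x)$, where $b:\mathbb R\to[0,1]$ is smooth, supported in $[1,2]$ and not identically zero. Then $\sqrt n(\hat\theta-\theta^*)$ is not bounded in probability.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:ex}. The two theorems do not depend on it.

\section{Discussion and Open Questions}

The proof separates the roles of the hypotheses. Replicability and Assumption \ref{a:limit} make any two individuals nearly independent, which suffices for consistency. Exploration gives the exact identity \eqref{eq:product} and bounds the weights, which yields normality of weighted sums. Up to that point the policies may be nonparametric and may converge arbitrarily slowly. Smoothness and asymptotic linearity are needed only to pass from weighted sums to the unweighted estimator.

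\medskip\noindent\textbf{Long horizons:} Identity \eqref{eq:product} holds for every $T$, but we bound the weights by $\pi_{\min}^{-T}$. How fast may $T$ grow with $n$ if the effects of past treatments fade?

\appendix

\section{Proofs for Section \ref{sec:results} (Statistical Analyses)}\label{app:main}

\subsection{Notation}

Let $\delta_n=\sum_{t=2}^T\|\hat\pi_t-\pi_t^*\|_\infty$. Functions $g$ of a trajectory may depend on $P$. Let $\bar g(O_i)$ be the maximum of the Euclidean norm $\|g\|$ over the $|\cA|^T$ trajectories that $O_i$ can produce. Whatever policies are used, $\|g(H_i)\|\le\bar g(O_i)$, and these upper bounds are i.i.d. We write $g\in\cL^p$ if $\sup_P\E\,\bar g^{\,p}<\infty$.

\subsection{Proof of Theorem \ref{thm:cons} (Consistency)}\label{app:cons}

\subsubsection{Helpful lemmas}

For $S\subseteq[1:n]$, let $\PP^S$ be the law of the trial in which the members of $S$ draw their actions from $\pi_t^*$ and the others draw theirs from $\hat\pi_t$. The algorithm still computes $\hat\pi_t$ from all $n$ individuals. A member of $S$ can generate their trajectory from their own potential outcomes and private random numbers. Hence, under $\PP^S$, the trajectories $(H_i)_{i\in S}$ are i.i.d.\ with the law that defines $\E^*$.

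\begin{lemma}[Switching]\label{lem:switch}
Let $S\subseteq[1:n]$.
\begin{enumerate}
\item[(i)] Under a constant exploration rate, \eqref{eq:product} holds for every real-valued $g\in\cL^1$.
\item[(ii)] With or without exploration, $|\PP(B)-\PP^S(B)|\le|S|\,|\cA|\,\E\delta_n$ for every event $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $O_{1:n}$ and the seed. An $n\times T$ array of actions then determines all the data and all the policies. Its probabilities under $\PP$ and under $\PP^S$ are, respectively,
\[
\prod_{t=1}^T\prod_{i=1}^n\hat\pi_{i,t}
\qquad\text{and}\qquad
\prod_{t=1}^T\Big(\prod_{i\in S}\pi^*_{i,t}\prod_{i\notin S}\hat\pi_{i,t}\Big).
\]
When the first is positive, the second is $W_S:=\prod_{i\in S}W_i$ times the first. Under exploration every array has positive probability, so $d\PP^S=W_S\,d\PP$. Integrating $\prod_{i\in S}g(H_i)$ gives (i).

In general we still have $\PP^S(B)\ge\E[W_S\mathbf 1_B]$. Since $(1-\prod_kw_k)_+\le\sum_k(1-w_k)_+$ for $w_k\ge0$,
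\[
\PP(B)-\PP^S(B)\le\E(1-W_S)_+
\le\sum_{i\in S}\sum_{t=2}^T\E\Big(1-\frac{\pi^*_{i,t}}{\hat\pi_{i,t}}\Big)_+
=\sum_{i\in S}\sum_{t=2}^T\E\sum_{a\in\cA}(\hat\pi_t-\pi_t^*)_+(X_{i,t},a),
\]
where the equality averages over $A_{i,t}$. The right side is at most $|S||\cA|\E\delta_n$. Applying this to $B$ and to its complement gives (ii).
\end{proof}

\begin{lemma}[Law of large numbers]\label{lem:lln}
Let the algorithm be replicable and let Assumption \ref{a:limit} hold. Then $\sup_P\E\delta_n\to0$. Moreover, if $g\in\cL^p$ for some $p>1$, then
\[
\sup_P\max_i\|\E g(H_i)-\E^*g\|\to0
\qquad\text{and}\qquad
\sup_P\E\Big\|\frac1n\sum_{i=1}^ng(H_i)-\E^*g\Big\|\to0 .
\]
\end{lemma}

\begin{proof}
Jensen's inequality, applied to the independent copy $\tilde\pi_t$, gives
\[
\E\|\hat\pi_t-\pi_t^*\|_\infty\le\E\|\hat\pi_t-\tilde\pi_t\|_\infty+\|\E\hat\pi_t-\pi_t^*\|_\infty .
\]
The variable $\|\hat\pi_t-\tilde\pi_t\|_\infty$ is $o_P(1)$ and at most $1$. With Assumption \ref{a:limit}, this shows that $\epsilon_n:=|\cA|\sup_P\E\delta_n\to0$.

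We may take $g$ real-valued. Suppose first that $|g|\le M$, and let $g_0=g-\E^*g$. Then $g_0(H_i)$ has mean zero under $\PP^{\{i\}}$, and $g_0(H_i)g_0(H_j)$ has mean zero under $\PP^{\{i,j\}}$ for $i\ne j$. By Lemma \ref{lem:switch}(ii),
\[
|\E g_0(H_i)|\le4M\epsilon_n
\qquad\text{and}\qquad
\E\Big(\frac1n\sum_ig_0(H_i)\Big)^2\le\frac{4M^2}n+16M^2\epsilon_n .
\]
For general $g$, truncation to $[-M,M]$ has $L^1$ error at most $M^{1-p}\sup_P\E\,\bar g^{\,p}$ under any policies. Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\subsubsection{Main proof}

\begin{proof}
Write $\dot\ell_\theta=J\theta-K$, where $J=\sum_t\phi_t\phi_t^\top$ is bounded and $K=\sum_t\phi_t\cY_t\in\cL^4$ by Assumption \ref{a:mom}. By Lemma \ref{lem:lln} and Assumption \ref{a:inv},
\[
\lim_n\E\,\dot\ell_\theta(H_i)=\ddot L\theta-\E^*K,\qquad \ddot L=\E^*J\succeq\lambda I .
\]
So $\theta^*=\ddot L^{-1}\E^*K$ is unique, and it is bounded over $\cP$. Therefore $f:=\dot\ell_{\theta^*}$ lies in $\cL^4$, and $\E^*f=0$.

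By Lemma \ref{lem:lln}, $\hat L:=n^{-1}\sum_iJ(H_i)=\ddot L+o_P(1)$. Thus $\hat L$ is invertible with probability tending uniformly to one, and on that event
\begin{equation}\label{eq:ls}
\hat\theta-\theta^*=-\hat L^{-1}\,\frac1n\sum_{i=1}^nf(H_i),\qquad \hat L^{-1}=\ddot L^{-1}+o_P(1).
\end{equation}
The average is $o_P(1)$ by Lemma \ref{lem:lln}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:norm} (Asymptotic Normality)}\label{app:norm}

Let $W_{i,t}=\prod_{s=2}^t\pi^*_{i,s}/\hat\pi_{i,s}$, so that $W_{i,1}=1$ and $W_{i,T}=W_i$. Exploration gives $W_{i,t}\le\pi_{\min}^{1-T}$ and, by Assumption \ref{a:limit}, $\pi_t^*\ge\pi_{\min}$. Summing the differences $W_{i,s-1}-W_{i,s}$ and using Lemma \ref{lem:lln}, we get
\begin{equation}\label{eq:tele}
1-W_{i,t}=\sum_{s=2}^tW_{i,s}\,\frac{\hat\pi_{i,s}-\pi^*_{i,s}}{\pi^*_{i,s}},
\qquad
\max_{i,t}|W_{i,t}-1|\le\pi_{\min}^{-T}\delta_n=o_P(1).
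\end{equation}

\subsubsection{Helpful lemma}

\begin{lemma}[Weighted central limit theorem]\label{lem:clt}
Let the algorithm be replicable with a constant exploration rate, and let Assumption \ref{a:limit} hold. If $g\in\cL^4$ is vector-valued and $\E^*g=0$, then $n^{-1/2}\sum_iW_ig(H_i)$ converges in distribution to $\mathcal N(0,\E^*gg^\top)$ uniformly over $\cP$.
\end{lemma}

\begin{proof}
The matrices $\E^*gg^\top$ are bounded over $\cP$. So it suffices to prove convergence to $\mathcal N(0,V)$ along every sequence of pairs $(n,P)$ with $n\to\infty$ and $\E^*gg^\top\to V$. Fix such a sequence and a vector $u$, and set
\[
Z_j=\frac{W_j\,u^\top g(H_j)}{\sqrt n},\qquad \Pi_n=\prod_{j=1}^n(1+\im Z_j),\qquad\sigma^2=u^\top Vu .
\]
Expand the product. By \eqref{eq:product}, every term except the constant has mean zero, so $\E\Pi_n=1$.

We have $|Z_j|\le Cn^{-1/2}\bar g(O_j)$ with $C=\|u\|\pi_{\min}^{-T}$, and the $O_j$ are independent. Hence
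\[
\E|\Pi_n|^2=\E\prod_j(1+Z_j^2)\le\Big(1+\frac{C^2\E\bar g^2}n\Big)^n=O(1),
\qquad
\E\sum_j|Z_j|^3=O(n^{-1/2}).
\]
Also $\sum_jZ_j^2\to\sigma^2$ in probability, by \eqref{eq:tele} and Lemma \ref{lem:lln} applied to $(u^\top g)^2\in\cL^2$.

For real $z$, the function $\log(1+\im z)-\im z-z^2/2$ vanishes at $0$ and has derivative $-\im z^2/(1+\im z)$, so its modulus is at most $|z|^3/3$. Summing over $z=Z_j$ and exponentiating gives
\[
\Pi_n-e^{\sigma^2/2}\,e^{\im\sum_jZ_j}\to0\quad\text{in probability}.
\]
This difference is bounded in $L^2$, so its expectation tends to zero. Since $\E\Pi_n=1$, we obtain $\E e^{\im\sum_jZ_j}\to e^{-\sigma^2/2}$. Thus the characteristic functions converge pointwise to that of $\mathcal N(0,V)$, and L\'evy's continuity theorem gives convergence in distribution.
\end{proof}

\subsubsection{Main proof}

\begin{proof}
Keep $f=\dot\ell_{\theta^*}$, and let $\Delta=\sqrt n(\hat\beta-\beta^*)=O_P(1)$, with blocks $\Delta_1,\dots,\Delta_{T-1}$.

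\medskip\noindent\textbf{Part 1: Consequences of the assumptions.}
Given the potential outcomes, every action sequence has probability at least $\pi_{\min}^T$ under the limiting policies. So for every $g$ and $p\ge1$,
\begin{equation}\label{eq:env}
\E\|g(H_i)\|^p\le\E\,\bar g^{\,p}\le\pi_{\min}^{-T}\,\E^*\|g\|^p .
\end{equation}
In particular $\psi\in\cL^4$. By \eqref{eq:product} with $|S|\le2$, the terms $W_i\psi(H_i)$ have mean $\E^*\psi$, and each coordinate is uncorrelated across $i$. Hence $n^{-1/2}\sum_iW_i\psi(H_i)=\sqrt n\,\E^*\psi+O_P(1)$, and Assumption \ref{a:lin} forces $\E^*\psi=0$.

Since $\hat\beta-\beta^*=o_P(1)$ and $\pi(x,a;\cdot)$ is bounded and continuous, Assumption \ref{a:limit} gives $\pi_t^*=\pi(\cdot\,;\beta^*_{t-1})$. Define the Taylor remainder $e_{i,t}$ by
\begin{equation}\label{eq:taylor}
\hat\pi_{i,t}-\pi^*_{i,t}=n^{-1/2}\,\dot\pi_t(H_i)^\top\Delta_{t-1}+e_{i,t}.
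\end{equation}
We claim that
\begin{equation}\label{eq:rem}
\sup_P\E^*\|\dot\pi_t\|^2<\infty
\qquad\text{and}\qquad
\sum_{i=1}^ne_{i,t}^2=o_P(1).
\end{equation}
In the definition of $r_{t,\eta}$, take $h$ of length $\eta$ parallel to $\dot\pi_t$. As $0\le\pi\le1$, this gives $\|\dot\pi_t\|\le1/\eta+r_{t,\eta}$, and the first bound follows from \eqref{eq:unif} with a small fixed $\eta$. For the second, the event $\|\Delta\|\le n^{1/4}$ has probability tending uniformly to one, and on it
\[
\sum_ie_{i,t}^2\le\|\Delta\|^2\,\frac1n\sum_ir_{t,n^{-1/4}}(H_i)^2 .
\]
The mean of the last average tends uniformly to zero by \eqref{eq:env} and \eqref{eq:unif}.

\medskip\noindent\textbf{Part 2: Removing the weights.}
Let $q_t(H)=f(H)\dot\pi_t(H)^\top/\pi_t^*(X_t,A_t)$. We have $f\in\cL^4$, and $\dot\pi_t\in\cL^2$ by \eqref{eq:env} and \eqref{eq:rem}. H\"older's inequality gives $q_t\in\cL^{4/3}$. In particular $Q_t=\E^*q_t$ is bounded over $\cP$. By \eqref{eq:tele} and \eqref{eq:taylor},
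\[
\frac1{\sqrt n}\sum_i(1-W_i)f(H_i)
=\sum_{t=2}^T\underbrace{\Big[\frac1n\sum_iW_{i,t}\,q_t(H_i)\Big]}_{(a)}\Delta_{t-1}
+\sum_{t=2}^T\underbrace{\frac1{\sqrt n}\sum_i\frac{W_{i,t}}{\pi^*_{i,t}}f(H_i)\,e_{i,t}}_{(b)} .
\]
\begin{itemize}
\item Term (a) is $Q_t+o_P(1)$, by \eqref{eq:tele} and Lemma \ref{lem:lln} applied to $q_t$ and $\|q_t\|$.
\item By Cauchy--Schwarz, term (b) has norm at most
$\pi_{\min}^{-T}\big(n^{-1}\sum_i\|f(H_i)\|^2\big)^{1/2}\big(\sum_ie_{i,t}^2\big)^{1/2}$, which is $o_P(1)$ by \eqref{eq:rem}.
\end{itemize}
The left side is therefore $Q\Delta+o_P(1)$. Substituting Assumption \ref{a:lin} for $\Delta$ gives
\[
\frac1{\sqrt n}\sum_if(H_i)=\frac1{\sqrt n}\sum_iW_i\,(f+Q\psi)(H_i)+o_P(1).
\]
The right side is $O_P(1)$, because its summands are centered and, in each coordinate, uncorrelated with bounded variance. So by \eqref{eq:ls},
\[
\sqrt n(\hat\theta-\theta^*)=\frac1{\sqrt n}\sum_iW_i\,g(H_i)+o_P(1),\qquad g=-\ddot L^{-1}(f+Q\psi).
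\]
Here $g\in\cL^4$, $\E^*g=0$ and $\E^*gg^\top=\ddot L^{-1}\Sigma\ddot L^{-1}$. Lemma \ref{lem:clt} completes the proof.
\end{proof}

\section{Proof for Section \ref{sec:examples} (Two Examples)}\label{app:ex}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
\textbf{Part 1: The hypotheses.}
In both cases $|\kappa(x,\beta)|\le\frac14\min(1,|\beta|^{1/4})$, and $\hat\beta\to0$ in probability. So the algorithm is replicable, has a constant exploration rate, and satisfies Assumption \ref{a:limit} with $\pi_2^*\equiv1/2$. Assumptions \ref{a:inv} and \ref{a:mom} are immediate.

Each $\kappa(x,\cdot)$ is smooth, and for each $\beta$ its derivative is bounded in $x$. In case (b), this is because the derivative $\frac14x^{-3/4}b'(\beta/x)$ vanishes unless $0<\beta/2\le x\le\beta$.

Given the data from time $1$, the terms $(W_i-1)\xi_i$ are independent, centered and bounded by $|\hat\beta|^{1/4}$. Hence $n^{-1/2}\sum_i(W_i-1)\xi_i=o_P(1)$, and Assumption \ref{a:lin} holds with $\beta^*=0$ and $\psi=\xi$.

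\medskip\noindent\textbf{Part 2: The estimator.}
We have $\hat\theta=(2n)^{-1}\sum_i(\xi_i+A_{i,2})$ and $\theta^*=1/4$. Let $k(\beta)=\E\,\kappa(X_{i,2},\beta)$. Given the data from time $1$, the $A_{i,2}$ are i.i.d.\ Bernoulli with mean $1/2+k(\hat\beta)$. Thus
\[
2\sqrt n(\hat\theta-\theta^*)=\sqrt n\,\hat\beta+\sqrt n\,k(\hat\beta)+N_n,
\qquad
N_n=\frac1{\sqrt n}\sum_i\Big(A_{i,2}-\frac12-k(\hat\beta)\Big).
\]
By the central limit theorem, applied conditionally for $N_n$, the pair $(\sqrt n\hat\beta,N_n)$ converges to independent centered normal variables with variances $1$ and $1/4$.

In case (a), $\sqrt n\,k(\hat\beta)=\frac14\sqrt n\hat\beta+o_P(1)$. The limiting variance of $\sqrt n(\hat\theta-\theta^*)$ is therefore $\frac14\{(5/4)^2+1/4\}=29/64$. To compare with \eqref{eq:var}, note that $\ddot L=2$, $\dot\ell_{\theta^*}=-\xi-(A_2-1/2)$ and $Q=-1/4$. So $\E^*(\dot\ell_{\theta^*}\pm Q\psi)^2/\ddot L^2$ equals $29/64$ for the plus sign and $13/64$ for the minus sign.

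In case (b), $k(\beta)=0$ for $\beta\le0$. For $0<\beta\le1$, the substitution $x=\beta y$ gives
\[
k(\beta)=\frac1{16}\int_0^1x^{-1/2}\,b(\beta/x)\,dx=c\sqrt\beta,
\qquad c=\frac1{16}\int_{1/2}^1y^{-1/2}\,b(1/y)\,dy>0 .
\]
Hence $\sqrt n\,k(\hat\beta)\ge cn^{1/4}$ on the event $\sqrt n\hat\beta\ge1$, whose probability has a positive limit. The other two terms are bounded in probability, so $\sqrt n(\hat\theta-\theta^*)$ is not.
\end{proof}

\end{document}
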